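# Distributed Gradient Descent: Convergence to Global Minima and the Choice of Link Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed gradient descent (DGD) is known to avoid saddle points, but guarantees that it reaches a global minimum of a general nonconvex objective have relied on injected noise. This paper shows that the noise can be replaced by a choice of consensus weights. We consider smooth problems with a unique nondegenerate global minimizer and given regularity bounds, with the local objectives assigned to agents in random order. On every connected network of sufficiently large treewidth (large complete graphs, expanders, hypercubes and planar grids, for example), there are fixed symmetric link weights for which randomly initialized DGD converges to the global minimizer with high probability. The same weights serve for all such problems. The dynamics are deterministic, use power-law step sizes and never evaluate a function value. The result holds in continuous and discrete time. On star networks of any size, no weights have this property.

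## I. Introduction

Consider $N$ agents placed at the vertices of a communication graph $G$. Agent $n$ knows a function $f_n:\mathbb R^d\to\mathbb R$, and the agents wish to minimize
$$f(x):=\frac1N\sum_{n=1}^N f_n(x)\tag{1}$$
by exchanging messages with their neighbors. The basic method for this task is distributed gradient descent [1].

When the $f_n$ are nonconvex, the theory of DGD is largely local. Limit points are critical points of $f$ [2]. Swenson, Murray, Poor and Kar [3] proved a stable-manifold theorem for DGD, according to which a nondegenerate saddle point attracts only a lower-dimensional set of initial conditions. They completed and extended it in [4], [5]. Related results cover constant step sizes [6] and other nonautonomous iterations [7]. None of these results distinguishes a good local minimum from a poor one.

Convergence to global minima has been obtained by annealing, in which every agent adds slowly vanishing Gaussian noise to every update [8], [9]. This leaves open whether noise-free DGD can find the global minimum of a general nonconvex objective.

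We show that it can. We study the process
$$\dot{\mathbf x}_n(t)=\beta_t\sum_{\ell\in\Omega_n}w_{n\ell}\big(\mathbf x_\ell(t)-\mathbf x_n(t)\big)-\alpha_t\nabla f_n(\mathbf x_n(t)),\qquad t\ge0,\tag{2}$$
where $\Omega_n$ is the set of neighbors of agent $n$ and the *link weights* $w_{n\ell}=w_{\ell n}\ge0$ are constant in time. With unit weights, (2) is the process of [3]. Link weights are usually tuned to speed up consensus [10]. Here they are used to decide which minimum is reached.

The idea is as follows. Since $\beta_t/\alpha_t$ increases, links take effect in decreasing order of weight, so a fixed set of weights encodes a schedule by which groups of agents merge. We let many small groups descend separately and then merge them in a knockout tournament.

The difficulty is to make the global minimizer win each match. If two groups are joined directly, the outcome depends on their sizes and on the slopes of their wells, and the deeper well may lose. We therefore attach both groups to one end of a long chain with linearly decreasing weights. At every equilibrium of such a chain, the average of $f-\min f$ is controlled by its value at that end. A group at the global minimizer thus converts the chain, and the other group has too little energy to convert it back.

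Several earlier ideas are related. Coupling local searches to improve their outcome was proposed heuristically in [11]. Consensus-based optimization [12] has global guarantees, but it uses function values and noise. The displacement of a higher well by a lower one is classical for reaction–diffusion equations [13], [14], and it underlies threshold saturation in spatially coupled codes [15]. Our chain estimate (Lemma 8) is a discrete, weighted, Pohozaev-type version of the first-integral argument used in [16] for a scalar equation whose boundary values are fixed at the known optimum. In the present setting the optimum is unknown, the state is a vector, the objectives differ between agents, and the network is given.

### A. Main Results

*1) Assumptions:* Let $K$ be the closed unit ball of $\mathbb R^d$ and let $H\ge1$. The first assumption concerns the network.

**Assumption 1.** $G$ is a connected undirected graph.

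The next two concern the objectives.

**Assumption 2.** Each $\nabla f_n$ is locally Lipschitz, and $\langle x,\nabla f_n(x)\rangle\ge1/H$ for $\|x\|\ge1$. On $K$, each $\nabla f_n$ is bounded by $H$ and is $H$-Lipschitz.

**Assumption 3.** $f$ has a global minimizer $x^*$ such that, for $x\in K$,
$$f(x)-f(x^*)\ge\|x-x^*\|^2/H,$$
$$\langle\nabla f(x),x-x^*\rangle\ge\|x-x^*\|^2/H\quad\text{if }\|x-x^*\|\le1/H.$$

The radius of $K$ is a normalization. Assumption 3 holds for some $H$ whenever $f\in C^2$ has a unique global minimizer and the Hessian there is nonsingular. Nothing is assumed about the other critical points.

**Assumption 4.** $\alpha_t=(t+1)^{-\tau_\alpha}$ and $\beta_t=(t+1)^{-\tau_\beta}$, where $0\le\tau_\beta<\tau_\alpha<1$.

**Assumption 5.** The $N$ objectives are assigned to the agents by a uniformly random permutation, independent of the initial states.

The list of objectives is otherwise arbitrary. Assumption 5 is vacuous if the objectives coincide, and it holds conditionally on the list if they are drawn i.i.d. On a complete graph one may permute the weights instead.

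*2) Main Results:* Our first result is that suitable weights make (2) converge to the global minimizer.

**Theorem 1.** *Fix $d,H,\tau_\alpha,\tau_\beta$. There is a constant $C_0$ with the following property. Let $\delta\in(0,1)$, and let $G$ satisfy Assumption 1 and have treewidth at least $(2/\delta)^{C_0}$. Then there are link weights in $[0,N^{10}]$, depending only on $G$, $\delta$ and the fixed parameters, such that whenever Assumptions 2–5 hold and the initial states are independent and uniform on $K$, the following hold with probability at least $1-\delta$:*

*(i) $\mathbf x_n(t)\to x^*$ for every $n$.*

*(ii) $\|\mathbf x_n(t)-x^*\|\le1/N$ for every $n$ and all $t\ge N^{C_\delta\log N}$.*

*Here $C_\delta$ depends only on $\delta$ and the fixed parameters. Every nonzero weight is at least $N^{-C_\delta\log N}$.*

The same weights work in discrete time.

**Theorem 2.** *For $0<h\le N^{-12}$, Theorem 1 also holds, with $t=kh$, for the recursion*
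$$\mathbf x_n(k+1)=\mathbf x_n(k)+h\beta_{kh}\sum_{\ell\in\Omega_n}w_{n\ell}\big(\mathbf x_\ell(k)-\mathbf x_n(k)\big)-h\alpha_{kh}\nabla f_n(\mathbf x_n(k)).$$

For $\tau_\beta=0$ this is the standard DGD iteration with a fixed symmetric doubly stochastic matrix and diminishing step sizes.

Our third result shows that a large number of agents is not enough.

**Theorem 3.** *Suppose Assumption 4 holds. For every $\delta>0$ there is a function $f$ on $\mathbb R^2$ such that the objectives $f_n=f$ satisfy Assumptions 2–3 for some $H$ and the following holds. On a star with any number of agents and any link weights, the solution of (2) with independent uniform initial states converges to $x^*$ with probability at most $\delta$.*

The stable-manifold theorem shows that few initial conditions lead to saddle points. Theorem 1 extends this conclusion to all non-global local minima, even when the basin of $x^*$ is very small. One cannot take $\delta=0$, since agents with a common objective that all start near a nondegenerate local minimum stay there.

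Knowledge of $H$ is not needed asymptotically. Along any sequence of networks whose treewidth tends to infinity, let $H\to\infty$ and $\delta\to0$ slowly. The resulting weights have success probability tending to one for every fixed $H$.

The weights are essential. On the complete graph with unit weights and $f_n=f$, disagreement decays at rate at least $(N-H)\alpha_t$. For large $N$, DGD then follows the centralized gradient flow from the mean initial state, which is close to the origin. If the origin is a nondegenerate non-global local minimum, DGD converges to it with probability tending to one.

Theorems 1 and 2 are existence results. The constant $C_0$ is very large, and we make no claim of efficiency; general nonconvex minimization requires a number of gradient evaluations exponential in $d$ [17]. We do not treat $\tau_\alpha=1$, objectives with several global minimizers, or networks of small treewidth other than stars.

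Section II fixes notation and recalls two known results. Section III studies groups of agents, and Section IV constructs the device that compares two groups. Section V proves Theorems 1 and 2, Section VI proves Theorem 3, and Section VII concludes.

## II. Notation

Let $V$ be the set of agents. Subtracting constants, we assume $f_n(x^*)=0$ for all $n$. Then $f\ge0$, and $|f_n|\le2H$ on $K$. We set
$$r:=\frac1{3H},\qquad a:=\frac{\tau_\alpha-\tau_\beta}{1-\tau_\alpha}.$$
An interval is *short* if its length is at most one.

The letters $c,C$ denote positive constants that depend only on $d,H,\tau_\alpha,\tau_\beta$. Three further constants $\varepsilon$, $R$, $\eta$ will be chosen, in that order. Through Section V-B, $c$ and $C$ do not depend on $R$ or $\eta$. We assume that $N$ is large in terms of all these constants, which is permitted because $N$ exceeds the treewidth.

### A. Grid Minors and Random Assignment

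The treewidth of $G$ is the least $k$ such that $G$ is a subgraph of a chordal graph with no clique on $k+2$ vertices. A graph $\mathcal T$ is a *minor* of $G$ if there are disjoint connected sets $B_v\subset V$, one for each vertex $v$ of $\mathcal T$, such that a link joins $B_u$ to $B_v$ for each edge $uv$ of $\mathcal T$. We use treewidth only through the grid theorem of Robertson and Seymour [18], in the polynomial form of Chekuri and Chuzhoy [19].

**Theorem 4.** *There is an absolute constant $c_0$ such that, for $k\ge2$, every graph of treewidth at least $k^{c_0}$ has the $k\times k$ grid as a minor.*

Call a set $S\subset V$ *$\eta$-typical* if
$$\sup_{x\in K}\Big\|\frac1{|S|}\sum_{n\in S}\nabla f_n(x)-\nabla f(x)\Big\|\le\eta.$$
A disjoint union of $\eta$-typical sets is $\eta$-typical.

**Lemma 5.** *Under Assumptions 2 and 5, a fixed set $S$ fails to be $\eta$-typical with probability at most $C_\eta e^{-c_\eta|S|}$, where the constants depend only on $d,H,\eta$.*

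*Proof.* Hoeffding's inequality holds for sampling without replacement [20]. Apply it to each coordinate of the gradient at each point of an $\eta/(4H)$-net of $K$, and use the Lipschitz bound. ∎

## III. Groups of Agents

We use $s=\int_0^t\alpha_u\,du$ as the time variable. Then (2) becomes
$$\dot{\mathbf x}_n=\gamma(s)\sum_{\ell\in\Omega_n}w_{n\ell}(\mathbf x_\ell-\mathbf x_n)-\nabla f_n(\mathbf x_n),\tag{3}$$
where $\gamma=\beta_t/\alpha_t=(1+(1-\tau_\alpha)s)^a$.

The function $\gamma$ increases from $1$ to $\infty$ and satisfies $\gamma(s+1)\le C\gamma(s)$. It reaches a level $\Gamma$ by time $C\Gamma^{1/a}$, and it takes time at least $c\Gamma^{1/a}$ to pass from $\Gamma$ to $2\Gamma$.

The set $K^N$ is forward invariant. Indeed, if $\|\mathbf x_n\|\ge1$ is maximal among the agents, then $\langle\mathbf x_n,\dot{\mathbf x}_n\rangle<0$. All solutions below start in $K^N$.

For $S\subset V$, let $\bar{\mathbf x}_S$ be the mean of the states in $S$, and put
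$$\sigma_S:=\frac1{|S|}\sum_{n\in S}\|\mathbf x_n-\bar{\mathbf x}_S\|,\qquad\Delta_S:=\max_{n,\ell\in S}\|\mathbf x_n-\mathbf x_\ell\|.$$
Note that $\sigma_S\le\frac2{|S|}\sum_{n\in S}\|\mathbf x_n-z\|$ for every $z\in\mathbb R^d$. Define the energies
$$D_S:=\frac\gamma2\sum_{\{n,\ell\}\subset S}w_{n\ell}\|\mathbf x_n-\mathbf x_\ell\|^2,\qquad E_S:=D_S+\sum_{n\in S}f_n(\mathbf x_n).$$
For $n\in S$, let $\xi_n:=\gamma\sum_{\ell\notin S}w_{n\ell}(\mathbf x_\ell-\mathbf x_n)$ be the force exerted from outside $S$. Pairing (3) with $\mathbf x_n-z$ gives, for every $z$,
$$2D_S=\sum_{n\in S}\big\langle\mathbf x_n-z,\ \xi_n-\nabla f_n(\mathbf x_n)-\dot{\mathbf x}_n\big\rangle.\tag{4}$$

At a given time, we call $S$ *rigid* if it is connected by links with $\gamma w_{n\ell}\ge N^{10}$. We call it *isolated* if every link leaving it has $\gamma w_{n\ell}\le N^{-10}$, in which case $\|\xi_n\|\le2N^{-9}$. A rigid set stays rigid, and $V$ is always isolated.

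**Lemma 6.** *Every solution of (3) has the following properties.*

*(i) If $S$ is isolated on a short interval $I$, then $\int_ID_S\,ds\le C|S|$.*

*(ii) On any interval where $\sum_{n\in S}f_n(\mathbf x_n)\ge-B$ for a constant $B$,*
$$\frac d{ds}\frac{E_S+B}\gamma\le\frac1\gamma\sum_{n\in S}\Big(\|\xi_n\|^2-\frac14\|\dot{\mathbf x}_n\|^2\Big).$$

*(iii) Once $S$ is rigid, $\int_I\Delta_S\,ds\le N^{-3}$ on short intervals, $\Delta_S\le N^{-3}$ at times $s\ge1$, and $\Delta_S\to0$.*

*(iv) If $\Gamma\ge N^{4a}$, there is a time at which $\gamma\in[\Gamma,2\Gamma]$ and $\|\dot{\mathbf x}_n\|\le1/N$ for all $n$.*

*Proof.* For (i), integrate (4) with $z=0$ and use $\|\mathbf x_n\|\le1$.

For (ii), differentiate to get
$$\dot E_S=\sum_{n\in S}\langle\xi_n-\dot{\mathbf x}_n,\dot{\mathbf x}_n\rangle+\frac{\dot\gamma}\gamma D_S,$$
and use $D_S\le E_S+B$.

By (ii), $\Psi:=(E_V+2HN)/\gamma$ is nonincreasing. If $s\ge1$, then (i) gives $s'\in[s-1,s]$ with $D_V(s')\le CN$. Hence
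$$D_V(s)\le\gamma(s)\Psi(s)\le\gamma(s)\Psi(s')\le CN.\tag{5}$$
If $S$ is connected by links of weight at least $w$, Cauchy–Schwarz along a path gives $\Delta_S^2\le2ND_V/(\gamma w)$. Together with (i) and (5), this proves (iii).

Finally, by (ii) and (5), the integral of $\sum_n\|\dot{\mathbf x}_n\|^2$ over the period in which $\gamma\in[\Gamma,2\Gamma]$ is at most $CN$. This period has length at least $cN^4$, which proves (iv). ∎

The next lemma shows that a typical group in approximate agreement remains near $x^*$ if it is weakly coupled to the other agents.

**Lemma 7.** *There is $\varepsilon\in(0,r)$, depending only on $H$, with the following property. Let $S$ be $\varepsilon$-typical, and suppose that on $[s_0,s_1]$:*

*(a) the total weight of the links leaving $S$ is at most $\varepsilon|S|/\gamma$;*

*(b) $\int_I\sigma_S\,ds\le\varepsilon$ for every short subinterval $I$.*

*If $\|\bar{\mathbf x}_S(s_0)-x^*\|\le2r$, then $\|\bar{\mathbf x}_S-x^*\|\le3r$ on $[s_0,s_1]$, and $\|\bar{\mathbf x}_S-x^*\|\le r$ on $[s_0+4H,s_1]$.*

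*Proof.* Averaging (3) over $S$ gives $\dot{\bar{\mathbf x}}_S=-\nabla f(\bar{\mathbf x}_S)+e$, with $\|e\|\le H\sigma_S+3\varepsilon$. As long as $\|\bar{\mathbf x}_S-x^*\|\le3r$, Assumption 3 gives
$$\|\bar{\mathbf x}_S(s)-x^*\|\le2re^{-(s-s_0)/(2H)}+2\int_{s_0}^se^{-(s-u)/(2H)}\|e(u)\|\,du.\tag{6}$$
(The constants leave room for the discrete case.) By (b), the last term is at most $C\varepsilon$, which is at most $r/2$ for small $\varepsilon$. So the distance never reaches $3r$, and both claims follow from (6). ∎

Condition (a) holds whenever $S$ is isolated.

## IV. The Selector

In this section we study a small weighted graph, the *selector*, whose vertices will later represent rigid groups. Each vertex $v$ has an integer mass $m_v$, and each edge $uv$ has a weight $\kappa_{uv}$. Let $R$ be a large integer and $L:=R^{49}$. The selector has three parts.

- A *chain* has vertices $0,1,\dots,L$ of mass $1$ and weights $\kappa_{i-1,i}=L+1-i$.
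- A *hub* $\circ$ of mass $1$ is joined to each of $1,\dots,L$ with weight $R^{-12}$.
- Two *inputs* $\mathrm I$ and $\mathrm{II}$ are joined only to vertex $0$.

The inputs have the following parameters, where $g_\iota$ is the coupling level at which input $\iota$ controls the chain.

| input $\iota$ | mass $m_\iota$ | weight $\kappa_{0\iota}$ | level $g_\iota$ |
|---|---|---|---|
| $\mathrm I$ | $R^{33}$ | $R^{31}$ | $R$ |
| $\mathrm{II}$ | $R^{36}$ | $R^{24}$ | $R^{11}$ |

In both cases $g_\iota\kappa_{0\iota}=m_\iota/R$. The total mass $A$ satisfies $L\le A\le L+2R^{36}$. For $g>0$ and points $y_v\in K$, define
$$\mathcal D_g(y):=\frac g2\sum_{uv}\kappa_{uv}\|y_u-y_v\|^2,\qquad\mathcal E_g(y):=\mathcal D_g(y)+\sum_vm_vf(y_v).$$

The first lemma bounds the energy of every critical point, stable or not, in terms of the position of vertex $0$.

**Lemma 8.** *Let $R$ be large in terms of $H$, and let $R\le g\le2R^{11}$. If $\nabla\mathcal E_g(y)=0$, then*
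$$\mathcal E_g(y)\le C\big(L\|y_0-x^*\|^2+R^{36}\big),\qquad\|gL(y_1-y_0)\|\le C\sqrt{gL}.$$

*Proof.* Put $\theta:=gR^{-12}\le2/R$ and $\phi(x):=f(x)+\frac\theta2\|x-y_\circ\|^2$. The gradient of $\phi$ is $(H+1)$-Lipschitz on $K$. Let $F_i:=g(L+1-i)(y_i-y_{i-1})$ for $1\le i\le L$, and let $F_{L+1}:=0$.

Criticality at vertex $i\ge1$ reads $F_{i+1}-F_i=\nabla\phi(y_i)$. Therefore
$$\begin{aligned}\tfrac12\|F_{i+1}\|^2-\tfrac12\|F_i\|^2&\ge\langle F_i,\nabla\phi(y_i)\rangle\\&\ge g(L+1-i)\Big(\phi(y_i)-\phi(y_{i-1})-\tfrac{H+1}2\|y_i-y_{i-1}\|^2\Big).\end{aligned}$$
Summing by parts over $i=1,\dots,L$ and dividing by $g$ gives the key inequality
$$\frac{\|F_1\|^2}{2g}+\sum_{i=1}^L\phi(y_i)\le L\phi(y_0)+\frac{H+1}g\mathcal D_g(y).\tag{7}$$

Let $X:=\sum_{i=1}^L\|y_i-x^*\|^2$. By Assumption 3, the sum on the left of (7) is at least $X/H$. Pairing the equation $\nabla\mathcal E_g(y)=0$ with $(y_v-x^*)_v$ gives
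$$2\mathcal D_g(y)=-\sum_vm_v\langle\nabla f(y_v),y_v-x^*\rangle\le HX+CR^{36}.\tag{8}$$

Criticality at the hub reads $y_\circ=\frac1L\sum_{i=1}^Ly_i-\nabla f(y_\circ)/(\theta L)$. Since $\theta L\ge R^{38}\ge2H$ and $\|\nabla f(y_\circ)\|\le H\|y_\circ-x^*\|$, we get $\|y_\circ-x^*\|^2\le4X/L$. Hence
$$L\phi(y_0)\le CL\|y_0-x^*\|^2+4\theta X.$$

Insert these bounds in (7). The terms involving $X$ on the right total at most $CX/R$, so they can be absorbed on the left. We obtain
$$\|F_1\|^2/g+X\le C\big(L\|y_0-x^*\|^2+R^{36}\big).$$
The right side is at most $CL$, which proves the second claim. The first follows from (8) and $f(y_v)\le\frac H2\|y_v-x^*\|^2$. ∎

We next show that either input, if it is near $x^*$, forces the energy to be small, whatever the position of the other input.

**Lemma 9.** *Let $R$ be large in terms of $H$. There is $\eta>0$, depending only on $d,H,R$, with the following property. Suppose that for an input $\iota$,*
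$$g_\iota\le g\le2g_\iota,\qquad\|y_\iota-x^*\|\le3r,\qquad\|\nabla_{y_v}\mathcal E_g(y)\|\le2\eta m_v\ \text{ for all }v.$$
*Then $\mathcal E_g(y)\le CR^{35}g$.*

*Proof.* Suppose first that $y$ is a critical point. For each input $j$, let $T_j:=g\kappa_{0j}(y_0-y_j)$. Criticality at the inputs and at vertex $0$ gives
$$T_j=m_j\nabla f(y_j),\qquad T_{\mathrm I}+T_{\mathrm{II}}=F_1-\nabla f(y_0).$$
By Assumption 3, $\|y_\iota-x^*\|\le H\|T_\iota\|/m_\iota$. Since $g\kappa_{0\iota}\le m_\iota$, it follows that
$$\|y_0-x^*\|\le C\|T_\iota\|/(g\kappa_{0\iota}).\tag{9}$$

Let $\iota=\mathrm I$. Lemma 8 gives $\|F_1\|\le CR^{25}$, and $\|T_{\mathrm{II}}\|\le2g\kappa_{0,\mathrm{II}}\le4R^{25}$. So $\|T_{\mathrm I}\|\le CR^{25}$, and (9) gives $\|y_0-x^*\|\le CR^{-7}$. By Lemma 8, $\mathcal E_g(y)\le CR^{36}$.

Let $\iota=\mathrm{II}$. Now $\|F_1\|\le CR^{30}$ and $\|T_{\mathrm I}\|\le Hm_{\mathrm I}=HR^{33}$. So $\|T_{\mathrm{II}}\|\le CR^{33}$, and (9) gives $\|y_0-x^*\|\le CR^{-2}$. By Lemma 8, $\mathcal E_g(y)\le CR^{45}$.

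In both cases $\mathcal E_g(y)\le C_1R^{35}g$, where $C_1$ depends only on $H$.

So far we have used only that $f(x^*)=0$, that $\nabla f(x^*)=0$, that $\nabla f$ is bounded by $H$ and $H$-Lipschitz on $K$, and the two inequalities of Assumption 3. By the Arzelà–Ascoli theorem, the pairs $(f|_K,x^*)$ with these properties form a compact subset of $C^1(K)\times K$. The variables $g$ and $y$ also range over compact sets. If the bound $2C_1R^{35}g$ failed for arbitrarily small $\eta$, a limit of counterexamples would be a critical point violating the bound just proved. ∎

We decrease $\eta$, if necessary, so that $\eta\le\min\{\varepsilon,1/(3A)\}$.

## V. Convergence to the Global Minimizer

### A. A Stronger Statement

We will prove that it suffices for any one of many designated groups to start near $x^*$. The other agents may start anywhere in $K$.

**Theorem 10.** *There are constants $c_2,C_2>0$, depending only on $d,H,\tau_\alpha,\tau_\beta$, with the following property. Let $J\ge1$ and $b\ge C_2$ be integers, and let $G$ be connected with treewidth at least $(2^Jb)^{C_2}$. Then there are link weights, and disjoint sets $Z_1,\dots,Z_{2^J}$ of $b$ agents each, such that under Assumptions 2–5 the following holds for each $j$ with probability at least $1-C_2e^{-c_2b}$ over the assignment. Every solution of (2) that starts in $K^N$ with*
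$$\|\mathbf x_n(0)-x^*\|\le r\quad\text{for all }n\in Z_j$$
*satisfies $\mathbf x_n(t)\to x^*$ for all $n\in V$.*

### B. Scheduling by Link Weights

Some links will be assigned an *epoch* $i\in\{0,1,\dots,i_*\}$. All other links receive weight zero. The *$i$-clusters* are the connected components of the graph on $V$ formed by the links of epochs at most $i$.

Each epoch $i\ge1$ is either a *growth* epoch or a *selection* epoch. Each of its links joins two distinct $(i-1)$-clusters and has a *nominal weight* $\hat w\in[1/N,N]$.

Set $\Gamma_0:=1$ and $\Lambda_1:=N^{11+4a}$. For $i\ge1$, set
$$\Gamma_i:=N^{11}\Lambda_i,\qquad\Lambda_{i+1}:=\begin{cases}N^{11}\Gamma_i&\text{if $i$ is a growth epoch,}\\N^{11}\Gamma_i^{1+1/a}&\text{if $i$ is a selection epoch.}\end{cases}\tag{10}$$
Links of epoch $0$ receive weight $N^{10}$. Links of epoch $i\ge1$ receive weight $\hat w/\Lambda_i$.

We also use "epoch $i$" for the period in which $\Gamma_{i-1}\le\gamma\le\Gamma_i$. Throughout this period, every $(i-1)$-cluster is rigid and every $i$-cluster is isolated. In a selection epoch, the links leaving an $i$-cluster satisfy the stronger bound
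$$\gamma w_{n\ell}\le N^{-10}\Gamma_i^{-1/a}.\tag{11}$$

Call an $i$-cluster $S$ *good* if $\|\bar{\mathbf x}_S-x^*\|\le r$ at the time when $\gamma=\Gamma_i$. The next two lemmas describe mergers that preserve this property.

**Lemma 11 (Growth).** *Let $S$ be a good $(i-1)$-cluster, contained in an $\eta$-typical $i$-cluster $S'$. If $|S'\setminus S|\le\varepsilon|S|/8$, then $S'$ is good.*

*Proof.* At all times, $\|\bar{\mathbf x}_{S'}-\bar{\mathbf x}_S\|\le\varepsilon/4\le r$ and $\sigma_{S'}\le2\Delta_S+\varepsilon/2$. By Lemma 6(iii), Lemma 7 applies to $S'$ throughout epoch $i$, which lasts longer than $4H$. ∎

**Lemma 12 (Selection).** *Let $R$ be sufficiently large, and let $i\ge2$ be a selection epoch. Let the $i$-cluster $U$ be a union of $\eta$-typical $(i-1)$-clusters $B_v$, one for each vertex $v$ of the selector, with $|B_v|=m_vM$ for some integer $M$. Suppose the links of epoch $i$ in $U$ consist of one link between $B_u$ and $B_v$, of nominal weight $M\kappa_{uv}$, for each edge $uv$ of the selector. If $B_{\mathrm I}$ or $B_{\mathrm{II}}$ is good, then $U$ is good.*

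These nominal weights lie in $[1/N,N]$, because $1/L\le\kappa_{uv}\le L$ and $ML\le N$.

*Proof.* Let $B_\iota$ be a good input. Put $g:=\gamma/\Lambda_i$ and $y_v:=\bar{\mathbf x}_{B_v}$. During the epoch, $g$ increases from below $1$ to $N^{11}\ge2R^{13}$, and the link representing $uv$ has $\gamma w=Mg\kappa_{uv}$. We write $o(1)$ for quantities that tend to zero as $N\to\infty$ with $R$ fixed, uniformly in the network and the solution.

By Lemma 6(iii), each agent of $B_v$ stays within $N^{-3}$ of $y_v$. Since every $f_n$ vanishes at $x^*$, the average of the $f_n$ over $B_v$ is within $2\eta$ of $f$ on $K$. Thus, throughout the epoch,
$$\Big|\frac1M\sum_{n\in U}f_n(\mathbf x_n)-\sum_vm_vf(y_v)\Big|\le2\eta A+o(1)\le1.\tag{12}$$

**1.** (*Hold the Good Input*) While $g\le2g_\iota$, the link from $B_\iota$ to $B_0$ has $\gamma w\le2|B_\iota|/R$. Every other link leaving $B_\iota$ also leaves $U$. For $R\ge4/\varepsilon$, Lemma 7 therefore gives $\|y_\iota-x^*\|\le3r$ during this period.

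**2.** (*Reach Low Energy*) By Lemma 6(iv), there is a time $s_*$ at which $g\in[g_\iota,2g_\iota]$ and all velocities are at most $1/N$. Sum (3) over $B_v$ and divide by $M$. At time $s_*$ this gives
$$\|\nabla_{y_v}\mathcal E_g(y)\|\le\eta m_v+o(1)\le2\eta m_v.$$
By Lemma 9, $\mathcal E_g(y)\le CR^{35}g$ at that time.

Apply (4) to $B_v$ with $z=y_v$. At time $s_*$, the norms of the second factors sum to at most $M$ times a constant depending on $H$ and $R$. The first factors have norm at most $N^{-3}$. Hence $D_{B_v}/M=o(1)$, and so $D_U/M=\mathcal D_g(y)+o(1)$. With (12), we conclude that
$$\Phi:=\frac{E_U/M+1}g\quad\text{satisfies}\quad\Phi(s_*)\le CR^{35}.$$

**3.** (*Bound the Growth of the Energy*) By (12), Lemma 6(ii) applies to $U$ with $B=M$. Thus $\dot\Phi\le\sum_{n\in U}\|\xi_n\|^2$ from time $s_*$ to the end of the epoch. By (11), this sum is at most $4N^{-17}\Gamma_i^{-2/a}$, and the epoch lasts at most $C\Gamma_i^{1/a}$. So $\Phi$ increases by $o(1)$.

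When $g=R^{13}$, (12) now gives $\sum_vm_vf(y_v)\le g\Phi\le CR^{48}$. By Jensen's inequality and Assumption 3, at this time
$$\|\bar{\mathbf x}_U-x^*\|^2\le\frac HA\sum_vm_vf(y_v)\le\frac CR\le r^2,$$
provided $R$ is large.

**4.** (*Merge Through the Hub*) For $g\ge R^{13}$, each hub link has $\gamma w\ge RM$. Let $d_j$ be the distance between the states at the two ends of the $j$th hub link. Then $D_U\ge\frac{RM}2\sum_{j=1}^Ld_j^2$, while $|U|\le2LM$. Lemma 6(i) and Cauchy–Schwarz give
$$\int_I\frac1L\sum_{j=1}^Ld_j\,ds\le CR^{-1/2}$$
for every short interval $I$ in the rest of the epoch. Measuring distances from $y_\circ$, we also have
$$\sigma_U\le\frac2L\sum_{j=1}^Ld_j+4N^{-3}+\frac{4(A-L)}A.$$
Hence $\int_I\sigma_U\,ds\le\varepsilon$ if $R$ is large. The rest of the epoch lasts longer than $4H$, so Lemma 7 shows that $U$ is good. ∎

We now fix $R$ and $\eta$. From here on, constants may depend on them.

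### C. Proofs of Theorems 10 and 1

*Proof of Theorem 10.*

**1.** (*Lay Out the Tournament*) Let $\mathcal T_0$ be a single vertex of mass $1$, called a *terminal*. Obtain $\mathcal T_j$ from the selector as follows. Multiply the masses of the chain and hub by $A^{j-1}$. Replace each input $\iota$ by a copy of $\mathcal T_{j-1}$ whose masses are multiplied by $m_\iota$, and attach the edge from vertex $0$ to any vertex of that copy. We say that this outermost selector has *level* $j$.

The graph $\mathcal T_J$ has total mass $\mu:=A^J$ and has $2^J$ terminals. Each of its blocks is either an edge or a path together with a hub, so it is outerplanar.

Put $q:=4\mu+b$. If $C_2$ is large, Theorem 4 shows that $G$ has a square grid of side $(2\mu+1)q$ as a minor. Lemma 13 in the Appendix then gives an integer $M_0\ge q^2$ and disjoint connected sets $B_v\subset V$, indexed by the vertices of $\mathcal T_J$. The size of $B_v$ is $M_0$ times the mass of $v$, and every edge of $\mathcal T_J$ is represented by a link between the corresponding sets.

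**2.** (*Assign the Epochs*) In each terminal set, choose a connected subset of size $b$. These subsets are the $Z_j$. Epoch $0$ consists of spanning trees of the $Z_j$ and of the non-terminal sets $B_v$.

Next come growth epochs, which enlarge each $Z_j$ to its whole terminal set. In each such epoch, the cluster $S$ containing $Z_j$ acquires $\lfloor\varepsilon|S|/8\rfloor$ agents of that set, or all the remaining ones if there are fewer. The new agents are added one at a time, each by a link of nominal weight $1$ to an agent already included.

Next come $J$ selection epochs. The $j$th contains the links representing the selectors of level $j$, with the nominal weights of Lemma 12. By construction, the clusters in each selector have the sizes that lemma requires.

Finally, further growth epochs enlarge the cluster $\bigcup_vB_v$ to $V$ by the same rule. This is possible because $G$ is connected. If $b\ge8/\varepsilon$, there are at most $C\log N$ growth epochs in all. Hence (10) gives
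$$\log\Gamma_{i_*}\le C(1+1/a)^J\log^2N.\tag{13}$$

**3.** (*Control the Heterogeneity*) Fix $j$. The clusters containing $Z_j$ are nested and have size at least $b$. There are at most $\mu$ sets $B_v$, each of size at least $q$. None of these sets depends on the assignment. By Lemma 5, all of them are $\eta$-typical except with probability at most
$$\sum_{k\ge b}Ce^{-ck}+C\mu e^{-c(4\mu+b)}\le Ce^{-cb}.$$
On this event, every cluster that enters a selector is $\eta$-typical, being a union of sets $B_v$.

**4.** (*Follow the Winner*) By hypothesis, $Z_j$ is a good $0$-cluster. By Lemmas 11 and 12 and induction, the $i$-cluster containing $Z_j$ is good for every $i$. In particular, the last cluster $V$ is good.

From then on $V$ is rigid, and Lemma 7 applies to it for all time. The average of the objectives over $V$ is exactly $f$, so the error in (6) satisfies $\|e\|\le H\Delta_V$. By Lemma 6(iii), $\Delta_V\le N^{-3}$ and $\Delta_V\to0$. Therefore (6) gives $\mathbf x_n\to x^*$ for every $n$. It also gives
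$$\|\mathbf x_n-x^*\|\le1/N\quad\text{once }\gamma\ge2\Gamma_{i_*}.\tag{14}$$
∎

*Proof of Theorem 1.* The set $(1-r/2)x^*+(r/2)K$ lies in $K$ and within distance $r$ of $x^*$. So each agent starts within $r$ of $x^*$ with probability at least $p:=(r/2)^d$.

Choose $b\ge C_2$ of order $\log(2/\delta)$ such that $C_2e^{-c_2b}\le\delta/2$. Let $J\ge1$ be the least integer with $2^Jp^b\ge\log(2/\delta)$. Then $(2^Jb)^{C_2}\le(2/\delta)^{C_0}$ for a suitable $C_0$, so Theorem 10 applies.

With probability at least $1-(1-p^b)^{2^J}\ge1-\delta/2$, all agents of some $Z_j$ start within $r$ of $x^*$. Condition on the initial states and take the first such $j$. The assignment is independent of this choice, so Theorem 10 proves (i).

Claim (ii) and the bounds on the weights follow from (10), (13), (14) and $\gamma=(t+1)^{\tau_\alpha-\tau_\beta}$. ∎

### D. Proof of Theorem 2

Put $h_k:=h\alpha_{kh}$, $s_k:=\sum_{j<k}h_j$ and $\gamma_k:=\beta_{kh}/\alpha_{kh}$. Write $\dot{\mathbf x}$ for $(\mathbf x(k+1)-\mathbf x(k))/h_k$. Then (3) and (4) hold exactly at each step. Integrals become sums with weights $h_k$, and the time at which $\gamma$ reaches a level becomes the first step at which it is at least that level.

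Since $s_k$ is within $h$ of $\int_0^{kh}\alpha_u\,du$, the stated properties of $\gamma$ persist. Continuity of time was otherwise used in four places, which we now check. Let $Q_S$ be the weighted Laplacian of the links inside $S$. Since all weights are at most $N^{10}$,
$$h_k\gamma_k\sum_\ell w_{n\ell}\le1/N,\qquad h_k\gamma_k\|Q_S\|\le2/N.$$

**1.** (*Invariance*) The point $\mathbf x_n(k+1)$ is a convex combination of neighboring states and of $\mathbf x_n-u\nabla f_n(\mathbf x_n)$, for some $u\le2h$. The latter point lies in $K$ if $\|\mathbf x_n\|\le1-uH$. Otherwise Assumption 2 gives $\langle\mathbf x_n,\nabla f_n(\mathbf x_n)\rangle\ge1/(2H)$, and its squared norm is at most $1-u/H+u^2H^2\le1$.

**2.** (*Lemma 6(i)*) We have
$$h_k\langle\mathbf x_n,\dot{\mathbf x}_n\rangle=\tfrac12\|\mathbf x_n(k+1)\|^2-\tfrac12\|\mathbf x_n(k)\|^2-\tfrac12h_k^2\|\dot{\mathbf x}_n\|^2.$$
For isolated $S$, (3) gives $h_k\sum_{n\in S}\|\dot{\mathbf x}_n\|^2\le8D_S/N+C|S|$. The extra term is therefore absorbed when (4) is summed over the steps.

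**3.** (*Lemma 6(ii)*) At fixed $\gamma_k$, the gradient of $E_S$ is Lipschitz with constant at most $1/h_k$. So one step increases $E_S$ by at most
$$h_k\sum_{n\in S}\Big(\langle\xi_n-\dot{\mathbf x}_n,\dot{\mathbf x}_n\rangle+\tfrac12\|\dot{\mathbf x}_n\|^2\Big)\le h_k\sum_{n\in S}\Big(\|\xi_n\|^2-\tfrac14\|\dot{\mathbf x}_n\|^2\Big).$$
Raising $\gamma$ at a fixed state does not increase $(E_S+B)/\gamma$.

**4.** (*Estimate (6)*) For $z\in K$ with $\|z-x^*\|\le3r$,
$$\|z-h_k\nabla f(z)-x^*\|^2\le(1-2h_k/H+h_k^2H^2)\|z-x^*\|^2\le e^{-h_k/H}\|z-x^*\|^2.$$
Iterating gives (6).

The remainder of the proof is unchanged. ∎

## VI. Nonconvergence on Stars

In this section we prove Theorem 3. Let $\psi(u):=(1-\|u\|^2)_+^3$, let $\rho>0$ be small, and put
$$f(x):=\tfrac12\|x\|^2-\psi\big((x-x_\rho)/\rho\big),\qquad x_\rho:=(1-\rho,0).$$
The second term is supported in a ball contained in $K$, and $f$ is negative only inside that ball. In the variable $u=(x-x_\rho)/\rho$, the function $f$ on the ball differs from $-\psi$ by a constant plus $O(\rho)$ in $C^2$. So for small $\rho$, the global minimizer $x^*$ is unique and nondegenerate, and its first coordinate exceeds $1-2\rho$. Assumptions 2–3 hold for some $H$.

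**1.** (*Mark the Agents Near the Well*) Label the center $0$, and label the leaves $1,\dots,N-1$ in order of decreasing link weight $w_n$. Let $\zeta_n$ be the first coordinate of $\mathbf x_n$. Call agent $n$ *marked* if $\zeta_n(0)>1-4\rho$. This has probability $O(\rho^{3/2})$, with an absolute implied constant.

Let $\lambda:=\rho/144$. Averages of i.i.d. variables form a reverse martingale. By Doob's inequality, with probability $1-O(\rho^{1/2})$, the fraction of marked agents among $0,\dots,k$ is at most $\lambda$ for every $k$. We work on this event. In particular, the center is unmarked.

**2.** (*Bound Their Influence*) Let $Q$ be the weighted Laplacian and $p_T(n):=(e^{-TQ})_{0n}$. Then $p_T$ is a probability vector, and $p_T(0)$ is nonincreasing in $T$ by the spectral theorem. For a leaf $n$,
$$p_T(n)=\int_0^Tw_ne^{-w_n(T-u)}p_u(0)\,du.\tag{15}$$

Fix $T>0$ and let $\pi_n:=T^{-1}\int_0^\infty e^{-u/T}p_u(n)\,du$. This is a probability vector, and (15) gives $\pi_n=\pi_0w_nT/(1+w_nT)$ for leaves. So $\pi_n$ is nonincreasing in $n$. By summation by parts, the marked agents have total $\pi$-mass at most $\lambda$.

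We have $\int_0^{T/2}p_u(0)\,du\le2T\pi_0$, and hence $p_{T/2}(0)\le4\pi_0$. Splitting (15) at $T/2$ gives
$$p_T(n)\le2w_nTe^{-w_nT/2}\pi_0+4\min\{1,w_nT\}\pi_0\le12\pi_n.$$
Thus the marked agents have total $p_T$-mass at most $12\lambda$, for every $T$.

**3.** (*Confine the Center*) By (3), $\dot\zeta=-\gamma Q\zeta-\zeta+\varphi$, where $|\varphi_n|\le6/\rho$ and $\varphi_n=0$ unless $\zeta_n>1-2\rho$.

Suppose $\zeta_0$ first reaches $1-2\rho$ at time $s$. Until then no unmarked leaf can cross this level, since its velocity there would be negative. So $\varphi$ is supported on the marked leaves. Variation of constants and Step 2 give
$$\zeta_0(s)\le e^{-s}(1-4\rho+48\rho\lambda)+(1-e^{-s})\frac{72\lambda}\rho\le1-3\rho,$$
a contradiction. Hence the center does not converge to $x^*$. Taking $\rho$ small proves Theorem 3. ∎

## VII. Conclusion

On any connected network of large treewidth, a fixed choice of link weights makes noise-free DGD converge with high probability to the global minimizer of a smooth nonconvex objective (Theorems 1 and 2). On stars no choice does (Theorem 3). It remains to determine exactly which networks admit such weights, and how small those networks can be.

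## Appendix

The following lemma realizes an outerplanar graph as a minor in which the connected sets have prescribed relative sizes.

**Lemma 13.** *Let $\mathcal T$ be a connected outerplanar graph with at least one edge, whose vertices have positive integer masses $m_v$ with sum $\mu$. Let $q\ge4\mu$ be an integer, and suppose $G$ has a square grid of side $(2\mu+1)q$ as a minor. Then there are an integer $M_0\ge q^2$ and disjoint connected sets $B_v\subset V$ with $|B_v|=m_vM_0$, such that a link joins $B_u$ to $B_v$ for every edge $uv$ of $\mathcal T$.*

*Proof.* Call the connected sets representing the grid vertices *cells*, and partition the grid into $q\times q$ *tiles*. Let $P$ be a tile with the fewest agents, and let $M_0\ge q^2$ be their number. After reflecting the grid if necessary, there are at least $\mu$ rows of tiles above $P$ and at least $\mu$ columns of tiles to its right.

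We first realize $\mathcal T$ inside $P$. An outerplanar graph can be drawn with its vertices on a line and its edges as noncrossing arcs below that line [21]. Replace each vertex $v$ by $\deg(v)$ consecutive cells of the top row of $P$, one for each incident arc, keeping the arcs noncrossing. There is room, because $\mathcal T$ has at most $2\mu$ edges.

Route an arc between columns $i<j$ down column $i$ for $j-i$ steps, across to column $j$, and back up. These routes are disjoint. Assign the interior of each route to the vertex at its left end. This gives disjoint connected *cores*, each with at most $M_0$ agents, which have all the required adjacencies.

We now enlarge the cores. Let $v$ be the $k$th vertex from the left. From one of its top-row cells, go straight up into the $(\mu+1-k)$th row of tiles above $P$. Then go right until leaving the column of tiles containing $P$, and include the next $m_v$ tiles.

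The enlarged sets are connected, and they are disjoint because routes that start further left turn higher up. By the choice of $P$, the enlarged set for $v$ has at least $m_vM_0$ agents. Within it, add adjacent agents to the core one at a time until the size is exactly $m_vM_0$. ∎
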